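# Exact value and complete asymptotics for the maximal MSE of the sample median on gross error neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the maximal mean squared error (MSE) of the sample median on thinned out gross error neighborhoods exactly, for every odd sample size and every radius. The least favorable contamination sits at $+\infty$ or at $-\infty$. This needs neither symmetry nor smoothness of the ideal law, and holds for all order statistics and all continuous bowl-shaped losses. We then expand the maximal MSE to any order, uniformly in the radius. For shrinking radii we also bound, from above and below, the amount by which an arbitrary contamination misses the maximum. The results contain the three-term expansion of Ruckdeschel (2010a), settle the fixed-radius case left open there, and give the sharp constant in the condition for maximal contamination.

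## 1 Motivation/introduction

### 1.1 A three-term expansion as starting point

Let each of $n=2m+1$ observations be contaminated with probability $r/\sqrt n$, and discard samples with more than $\varepsilon n$ contaminations, where $0<\varepsilon<1/2$. Suppose that the ideal law has a finite moment of some positive order and a smooth density. Write $f_0>0,f_1,f_2$ for the density and its first two derivatives at the median. Refining the first order theory of Rieder (1994), Ruckdeschel (2010a, Thm. 3.2) shows that the maximal MSE $R_n$ of the sample median satisfies

$$
nR_n=\frac1{4f_0^2}\Big(1+r^2+\frac r{\sqrt n}\,a_1+\frac1n\,a_2\Big)+o(1/n).\tag{1.1}
$$

To this accuracy, the maximum is reached by contaminations lying on one side beyond $c\sqrt{\log(n)/n}/f_0$, for $c>\sqrt{5/2}$.

Several questions remain. The maximizing contamination is identified only asymptotically, so there is no formula for $R_n$ at finite $n$. The passage to a fixed radius is only formal, since the remainder is not controlled (ibid., Rem. 3.3(a)). The theorem does not cover the thinning at one half used in the simulations of that paper. Finally, the sufficient and the necessary conditions for maximal contamination do not match.

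### 1.2 Description of the main result and discussion

Let $s$ be the radius and $K$ the number of contaminations, conditioned on $K\le\kappa$ with $\kappa\le m$. Let $Q$ be the ideal quantile function. We prove

$$
R_n=\max\big\{\mathrm E\,Q(W)^2,\ \mathrm E\,Q(1-W)^2\big\},\qquad W\mid K\sim\mathrm{Beta}(m+1,m+1-K).\tag{1.2}
$$

The supremum defining $R_n$ runs over all joint laws of the contaminating values, which may be dependent and differently distributed. Starting from (1.2), we obtain:

- expansions of every order with closed-form coefficients, uniformly over shrinking and fixed radii, including radii at or beyond the thinning level;
- the largest $\kappa$ for which $R_n$ is finite, with the expansions valid up to this $\kappa$;
- two-sided bounds for the risk deficit of every contamination, which replace the constant $\sqrt{5/2}$ by the sharp value $1/\sqrt2$.

The closest earlier work is Ruckdeschel (2010a). Its companion Ruckdeschel (2010b) gives three terms for M-estimators under a Cramér condition that excludes the median, and also leaves the fixed-radius remainder open (Rem. 3.6(f)). Brandl (2008) treats M-estimators on total variation neighborhoods.

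One-sided contamination is known to be extremal for the asymptotic bias of the median (Huber 1964) and for the coverage of sign test intervals (Yohai and Zamar 2004). An adversary who inspects the sample can maximize the loss sample by sample; see Hammami (2026, §10.4) for the resulting risk. Our problem is different. The MSE adds upper and lower tail probabilities, these are maximized by opposite contaminations, and the contamination is chosen without seeing the sample. The main new ingredient, Lemma A.1, shows that splitting the contamination between the two sides never helps.

We borrow two devices. Expanding $Q$ along a uniform order statistic goes back, in the ideal model, to David and Johnson (1954) and Chu and Hotelling (1955). Passing from a monotone ratio to a single sign change is the variation diminishing argument of Karlin (1968).

### 1.3 Setup

By translation equivariance, take the location parameter to be $0$. Except in Theorem 2.1 and its proof, $n=2m+1$ and the ideal distribution function satisfies $F(0)=1/2$. Put $\bar F=1-F$ and $Q(u)=\inf\{t:F(t)\ge u\}$. We observe

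$$
X_i=(1-U_i)X_i^{\rm id}+U_iX_i^{\rm di},\qquad i=1,\dots,n.
$$

The $X_i^{\rm id}$ are i.i.d. from $F$, the $U_i$ are i.i.d. $\mathrm{Bin}(1,s)$ with $0\le s<1$, and $X^{\rm di}$ has an arbitrary law $H$ on $\mathbb R^n$. The three vectors are independent.

Let $K=\sum U_i$, and let $\kappa\in\{0,\dots,n\}$ be the thinning level. We write $P_0,\mathrm E_0$ for unconditional probability and expectation, and $P,\mathrm E$ for those **given $K\le\kappa$**. Set

$$
\mathrm{MSE}(H)=\mathrm E\,\mathrm{Med}_n^2,\qquad R_n=R_n(s,\kappa)=\sup_H\mathrm{MSE}(H).
$$

The setting of (1.1) is $s=r/\sqrt n$ and $\kappa=\lfloor\varepsilon n\rfloor$.

We also use the limiting contaminations $H^+$ and $H^-$, for which all contaminating values equal $+\infty$ and $-\infty$, respectively. Their risks are $R_n^+$ and $R_n^-$. The letter $C$ denotes positive constants that may change from line to line.

### 1.4 Organization of the paper

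Section 2 contains the finite-sample results. Section 3 states the main theorem and its ramifications, and Section 4 works out the Gaussian case. All proofs are in the appendix.

## 2 The neighborhoods at finite sample size

### 2.1 Least favorable contamination

Call $\ell:\mathbb R\to[0,\infty)$ *bowl-shaped* if it is continuous, vanishes at $0$, and is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Extend it to $\pm\infty$ by its limits.

**Theorem 2.1.** *Let $n$ be arbitrary, $1\le\rho\le n$, $0\le s<1$, $0\le\kappa\le n$ and $0<F(0)<1$. For every bowl-shaped $\ell$, the order statistic $X_{[\rho:n]}$ satisfies*

$$
\sup_H\mathrm E_H\,\ell(X_{[\rho:n]})=\max\big\{\mathrm E_{H^+}\ell(X_{[\rho:n]}),\ \mathrm E_{H^-}\ell(X_{[\rho:n]})\big\}.
$$

This includes the lower and upper medians for even $n$. With $\kappa=n$, it also includes the clipped MSE on neighborhoods without thinning.

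### 2.2 Connection to the breakdown point

Define

$$
d_F=\inf\Big\{d\in\{1,2,\dots\}:\ \int_0^\infty t\,[F(-t)+\bar F(t)]^d\,dt<\infty\Big\}.
$$

**Proposition 2.2.** *For $0<s<1$, we have $R_n(s,\kappa)<\infty$ if and only if $\kappa\le m+1-d_F$. Moreover, $d_F<\infty$ if and only if $\int|t|^\delta dF<\infty$ for some $\delta>0$.*

Thus thinning at the breakdown point, $\kappa=m$, suffices exactly when $F$ has finite variance. For the Cauchy law, $d_F=3$ and one needs $\kappa\le m-2$.

## 3 Higher order asymptotics for the maximal MSE

Call $(s,\kappa)$ *admissible* if $0\le s<1$ and $0\le\kappa\le m+1-d_F$. By the *shrinking setup* we mean $s=r/\sqrt n$ and $n^{2/3}\le\kappa\le m+1-d_F$. Put

$$
\sigma=\min(s,\kappa/n),\qquad w_\sigma=\frac1{2(1-\sigma)},\qquad x_\sigma=w_\sigma-\frac12,\qquad q_\pm(x)=Q(\tfrac12\pm x)^2.
$$

We use $w_s$, $x_\varepsilon$, etc. in the same way. With $\Lambda_N=\Pr(\mathrm{Bin}(N,s)\le\kappa)$ and the rising factorial $(a)_i$, let

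$$
M_j=\sum_{i=0}^j\binom ji(-w_\sigma)^{j-i}\frac{(m+1)_i}{(n+1)_i(1-s)^i}\,\frac{\Lambda_{n+i}}{\Lambda_n},
\qquad
h_{k,n}(r)=\sum_{0\le2j\le k}\binom k{2j}r^{k-2j}\prod_{i=1}^j\frac{(2i-1)n}{n+2i}.
$$

To describe the maximizers, let $\Gamma_n=n|R_n^+-R_n^-|$. For $y\in\mathbb R^n$, let $\alpha(y)$ be the fraction of coordinates on the less harmful side. That is, $\alpha(y)=\#\{i:y_i\le0\}/n$ if $R_n^+\ge R_n^-$, and $\alpha(y)=\#\{i:y_i>0\}/n$ otherwise. When $f_0=F'(0)$ exists, set

$$
\Psi_n(H,c)=\int\Big[\Gamma_n\alpha(y)+\alpha(y)(1-\alpha(y))+\frac1n\sum_{i=1}^ne^{-cf_0^2ny_i^2}\Big]H(dy).
$$

### 3.1 Main theorem

**Theorem 3.1.** *Assume $d_F<\infty$.*

**(a) Exact value.** *For every odd $n$ and $\kappa\le m$, with $W$ as in (1.2),*

$$
R_n=\max(R_n^+,R_n^-),\qquad R_n^\pm=\mathrm E\,q_\pm(W-\tfrac12).
$$

**(b) All radii.** *Fix $0<\varepsilon<1/2$ and an integer $p\ge1$. Let $q_+$ be $C^p$ on an open interval containing $[-x_\varepsilon,x_\varepsilon]$. Uniformly over admissible pairs with $\sigma\le\varepsilon$, we have $M_j=O(n^{-j/2})$ and*

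$$
R_n^\pm=\sum_{j=0}^p\frac{q_\pm^{(j)}(x_\sigma)}{j!}\,M_j+o(n^{-p/2}).\tag{3.1}
$$

*Uniformly over those pairs that also satisfy $\kappa-ns\ge\sqrt{pn\log n}$,*

$$
R_n^\pm=\sum_{0\le2j\le p}\frac{q_\pm^{(2j)}(x_s)}{j!\,8^j(1-s)^{2j}\prod_{i=1}^j(n+2i)}+o(n^{-p/2}).\tag{3.2}
$$

**(c) Shrinking radii.** *Suppose only that $q_+(x)=\sum_{k=2}^p\gamma_kx^k+o(|x|^p)$ as $x\to0$, for some $p\ge2$. In the shrinking setup, uniformly in $\kappa$ and in bounded $r\ge0$,*

$$
R_n^\pm=\sum_{k=2}^p\frac{(\pm1)^k\gamma_k\,h_{k,n}(r)}{2^k(\sqrt n-r)^k}+o(n^{-p/2}).\tag{3.3}
$$

**(d) Maximal contaminations.** *Suppose only that $f_0=F'(0)$ exists and $0<f_0<\infty$. Fix $r>0$, $A>0$ and $\eta\in(0,1)$. There are $C$ and $n_0$ such that, in the shrinking setup, for all $n\ge n_0$ and all $H$,*

$$
C^{-1}\Psi_n(H,2+\eta)-n^{-A}\ \le\ n\,[R_n-\mathrm{MSE}(H)]\ \le\ C\,\Psi_n(H,2-\eta)+n^{-A}.\tag{3.4}
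$$

**Remark 3.2.**

(a) For $\kappa=\lfloor\varepsilon n\rfloor$, the condition $\sigma\le\varepsilon$ is automatic. Then (3.1) is uniform over the whole range $0\le s<1$.

(b) Suppose $F(t)=\frac12+f_0t+\frac12f_1t^2+\frac16f_2t^3+o(t^3)$ with $f_0>0$. Inverting this expansion gives the hypothesis of part (c) for $p=4$, with

$$
\gamma_2=\frac1{f_0^2},\qquad\gamma_3=-\frac{f_1}{f_0^4},\qquad\gamma_4=\frac{5f_1^2}{4f_0^6}-\frac{f_2}{3f_0^5}.
$$

We have $h_{2,n}=1+r^2-2/n+O(n^{-2})$, $h_{3,n}=r^3+3r+O(n^{-1})$ and $h_{4,n}=r^4+6r^2+3+O(n^{-1})$. So (3.3) yields (1.1) with

$$
\begin{aligned}
a_1&=2(1+r^2)+\frac{(r^2+3)|f_1|}{2f_0^2},\\
a_2&=3r^4+3r^2-2+\frac{3r^2(r^2+3)|f_1|}{2f_0^2}+(r^4+6r^2+3)\Big(\frac{5f_1^2}{16f_0^4}-\frac{f_2}{12f_0^3}\Big).
\end{aligned}
$$

These are Ruckdeschel's coefficients, obtained here without assuming a density or finite Fisher information.

(c) For $r>0$, the first nonzero $\gamma_k$ with odd $k$ decides which side is eventually least favorable. In particular, it is the right side if $f_1<0$. The two sides are interchanged in the statement of Ruckdeschel (2010a, Thm. 3.2(b)); this does not affect (1.1).

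(d) The three terms of $\Psi_n$ measure the cost of choosing the wrong side, of splitting between the sides, and of staying too close to the median.

### 3.2 Ramifications

The form of the risk changes when the radius crosses the thinning level. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 3.3.** *Let $\kappa=\lfloor\varepsilon n\rfloor$, and assume the hypotheses of Theorem 3.1(b) with $p=2$.*

(a) *For fixed $s<\varepsilon$,*

$$
R_n^\pm=q_\pm(x_s)+\frac{q_\pm''(x_s)}{8(1-s)^2n}+o(n^{-1}).
$$

(b) *For $s=\varepsilon+z\sqrt{\varepsilon(1-\varepsilon)/n}$ with fixed $z\in\mathbb R$,*

$$
R_n^\pm=q_\pm(x_\varepsilon)-\frac{\sqrt\varepsilon\,q_\pm'(x_\varepsilon)}{2(1-\varepsilon)^{3/2}\sqrt n}\Big(\frac{\varphi(z)}{\Phi(-z)}-z\Big)+o(n^{-1/2}).
$$

(c) *For fixed $s\in(\varepsilon,1)$,*

$$
R_n^\pm=q_\pm(x_{\kappa/n})+\frac1n\Big[\frac{(1-2\varepsilon)\,q_\pm''(x_\varepsilon)}{8(1-\varepsilon)^3}-\frac{\varepsilon\,q_\pm'(x_\varepsilon)}{2(1-\varepsilon)(s-\varepsilon)}\Big]+o(n^{-1}).
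$$

We can also control the formal substitution $r=s\sqrt n$ in (1.1).

**Corollary 3.4.** *Let $\kappa=\lfloor\varepsilon n\rfloor$ and $\varepsilon'<\varepsilon$, and assume the hypotheses of Remark 3.2(b) and of Theorem 3.1(b) with $p=6$. The main term of (1.1), evaluated at $r=s\sqrt n$ and divided by $n$, differs from $R_n$ by $O(s^5+sn^{-2}+n^{-3})$, uniformly in $0\le s\le\varepsilon'$.*

Finally, (3.4) shows how far out a contamination must lie to reach any prescribed accuracy.

**Corollary 3.5.** *In the setting of Theorem 3.1(d), let $\beta,c>0$ and $c_n=c\sqrt{\log(n)/n}/f_0$. For a sequence $(H_n)$, put $\delta_n=n[R_n-\mathrm{MSE}(H_n)]$.*

(a) *Suppose $R_n^+\ge R_n^-$ eventually, or $\Gamma_n=o(n^{-\beta})$. If $c>\sqrt{\beta/2}$ and $n^{-1}\sum_iH_n(y_i\le c_n)=o(n^{-\beta})$, then $\delta_n=o(n^{-\beta})$. The mirrored statement holds for the left side.*

(b) *If $\delta_n=O(n^{-\beta})$, then $n^{-1}\sum_iH_n(|y_i|\le c_n)\le n^{2c^2-\beta+o(1)}$. In particular, (a) fails for every $c<\sqrt{\beta/2}$.*

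At the accuracy of (1.1), $\beta=1$ and the critical constant is $1/\sqrt2$. The condition in (a) involves only the average of the one-dimensional marginals, whereas the earlier condition involves all marginals up to a dimension of order $\sqrt n$.

## 4 Illustration of the results

### 4.1 The Gaussian model

For $F=\Phi$ we have $d_F=1$, so $\kappa=m$ is admissible. Here

$$
q_\pm(x)=2\pi x^2+\tfrac43\pi^2x^4+\tfrac{52}{45}\pi^3x^6+O(x^8).
$$

Put $h_4=r^4+6r^2+3$ and $h_6=r^6+15r^4+45r^2+15$. Taking $p=6$ in (3.3) gives

$$
nR_n=\frac\pi2\Big\{1+r^2+\frac{2r(1+r^2)}{\sqrt n}+\frac{3r^4+3r^2-2+\pi h_4/6}n+\frac{A_3}{n^{3/2}}+\frac{A_4}{n^2}\Big\}+o(n^{-2}),
$$

where

$$
\begin{aligned}
A_3&=4r^5+4r^3-4r+\tfrac{2\pi}3rh_4,\\
A_4&=5r^6+5r^4-6r^2+4+\tfrac\pi3(5r^2h_4-6r^2-9)+\tfrac{13\pi^2}{360}h_6.
\end{aligned}
$$

As a cross-check, take $r=0$ and $n=101$. Ruckdeschel (2010a, Table 1) finds by numerical integration that (1.1) is too large by $1.174\cdot10^{-5}$. The $A_4$-term equals $-1.21\cdot10^{-5}$.

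For fixed $s<1/2$ and $\kappa=m$, put $b=\Phi^{-1}(w_s)$. Then (3.2) gives

$$
R_n=b^2+\frac{1+b^2}{4(1-s)^2\varphi(b)^2(n+2)}+O(n^{-2}).
$$

At $s=0.2$ and $s=0.4$ the limits are $0.102$ and $0.936$. Formal substitution in (1.1) gives $0.097$ and $0.594$.

### 4.2 Discussion

The expansions exclude the region where $\min(s,\kappa/n)$ approaches $1/2$, although (1.2) remains valid there. For even $n$, Theorem 2.1 covers single order statistics. We make no claim about the midpoint and randomized medians.

## A Proofs

### A.1 Outline and cited results

We first push every contaminating value to $\pm\infty$. We then show that the risk, as a function of the number of values at $+\infty$, first falls and then rises. This proves Theorem 2.1 and reduces the expansions to moments of $W$. For Theorem 3.1(d) we quantify both steps.

We use three published facts.

- **(F1)** If $S\sim\mathrm{Bin}(N,v)$ and $y\ge0$, then $\Pr(S-Nv\ge y)$ and $\Pr(S-Nv\le-y)$ are each at most $e^{-2y^2/N}$ (Hoeffding 1963, Thm. 1).
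- **(F2)** The expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement (ibid., Thm. 4).
- **(F3)** If $Nv$ is an integer, then $\Pr(\mathrm{Bin}(N,v)\le Nv)\ge1/2$ (Jogdeo and Samuels 1968).

### A.2 Proof of Theorem 2.1

The cases $s=0$ and $\kappa=0$ are trivial, so exclude them. Put $N=n-1$, $l=\rho-1$, $l'=n-\rho$ and $\theta=s/(1-s)$. For $0\le a\le N$ and $b=N-a$, define the polynomial

$$
D_a(u)=\sum_{i,j}\omega_a(i,j),\qquad
\omega_a(i,j)=\binom ai\binom bj\theta^{i+j}\frac{(N-i-j)!}{(l-j)!\,(l'-i)!}\,u^{l-j}(1-u)^{l'-i}.
$$

The sum runs over $0\le i\le\min(a,l')$ and $0\le j\le\min(b,l)$ with $i+j<\kappa$. The term $i=j=0$ shows that $D_a>0$ on $(0,1)$.

**Lemma A.1.** *For $0\le a<N$, the ratio $D_{a+1}/D_a$ is nondecreasing on $(0,1)$.*

*Proof.* Fix $u$. Normalize $\omega_a$ to the law of a pair $(I,J)$, with expectation $\mathbb E_a$. Then

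$$
\frac d{du}\log D_a(u)=\frac{l-\mathbb E_aJ}u-\frac{l'-\mathbb E_aI}{1-u}.
$$

It suffices to prove $\mathbb E_{a+1}I\ge\mathbb E_aI$ and $\mathbb E_{a+1}J\le\mathbb E_aJ$. The second follows from the first by the symmetry $(a,i,l',1-u)\leftrightarrow(b,j,l,u)$.

Under $\omega_a$, the support of $I$ is $\{0,\dots,i_a\}$, where $i_a=\min(a,l',\kappa-1)\le i_{a+1}$. Put $V=b-J$ and $\mu_i=\mathbb E_a[V\mid I=i]$. For $i\le i_a$,

$$
\frac{\sum_j\omega_{a+1}(i,j)}{\sum_j\omega_a(i,j)}=\frac{a+1}b\cdot\frac{\mu_i}{a+1-i}.
$$

If this ratio is nondecreasing in $i$, then $I$ is stochastically larger under $\omega_{a+1}$, and we are done. So fix $i<i_a$ and put $c=a-i\ge1$. We must show

$$
c\,\mu_i\le(c+1)\,\mu_{i+1}.\tag{A.1}
$$

Let $v_0=\max(0,b-l,b+i+1-\kappa)$. Define a probability $\nu$ on $\{v_0,\dots,b\}$ by

$$
\nu(v)\propto\binom bv\Big(\frac u\theta\Big)^v\frac{(c+v-1)!}{(l-b+v)!},
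$$

and let $\mu$ be its mean. Since $N-i-j=c+v$ for $v=b-j$, the law of $V$ given $I=i$ is $(c+v)\nu(v)/(c+\mu)$. The law of $V$ given $I=i+1$ is $\nu$ conditioned on $v\ge b+i+2-\kappa$. Hence

$$
(c+\mu)\mu_i=c\mu+\mathbb E_\nu V^2,\qquad\mu_{i+1}\ge\mu.\tag{A.2}
$$

For $v_0\le v\le b$, with $\nu(b+1)=0$,

$$
(v+1)\nu(v+1)=(c+v)\,g(v)\,\nu(v),\qquad g(v)=\frac u\theta\cdot\frac{b-v}{l-b+v+1}.
$$

Shifting the summation index therefore gives

$$
\mathbb E_\nu[V(V-1-\mu_i)]=v_0\nu(v_0)(v_0-1-\mu_i)+(c+\mu)\,\mathrm{Cov}_a\big(g(V),V\mid I=i\big).
$$

Both terms are nonpositive, because $\mu_i\ge v_0\ge0$ and $g$ is nonincreasing. Thus $\mathbb E_\nu V^2\le\mu(1+\mu_i)$. Inserting this in (A.2) gives $c\mu_i\le(c+1)\mu\le(c+1)\mu_{i+1}$, which is (A.1). ∎

The last step compares $\nu$ with a negative binomial law, in the spirit of Whitt (1985).

We now prove the theorem. Since $X^{\rm di}$ is independent of $(U,X^{\rm id})$, the risk is linear in $H$. It suffices to bound it for a deterministic vector $y$.

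Replace each $y_i>0$ by $+\infty$ and each $y_i\le0$ by $-\infty$. If $X_{[\rho:n]}$ was positive, it does not decrease, because for every $t>0$ no observation leaves $(t,\infty]$. If it was negative, it likewise does not increase. So the loss does not decrease.

By exchangeability, the new risk depends only on the number $a$ of coordinates at $+\infty$. Write $T_a$ for the order statistic and $R(a)$ for its risk. With $\lambda=|d\ell|$,

$$
R(a)=\int_{t>0}P(T_a>t)\,\lambda(dt)+\int_{t<0}P(T_a\le t)\,\lambda(dt).\tag{A.3}
$$

We claim that $R(a)\le\max\{R(0),R(n)\}$. We may assume the right side is finite. Then all the integrals in (A.3) are finite, since $T_0\le T_a\le T_n$.

Move one coordinate from $-\infty$ to $+\infty$. This carries the order statistic across $t$ exactly when that observation is contaminated and precisely $l$ of the other $N$ observations are at most $t$. Sum over the numbers $i$ and $j$ of other contaminated observations at $+\infty$ and $-\infty$. This gives

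$$
P(T_{a+1}>t)-P(T_a>t)=c_0D_a(F(t)),\qquad c_0=\frac{\theta(1-s)^n}{P_0(K\le\kappa)}.
$$

Hence

$$
\Delta_a:=R(a+1)-R(a)=c_0\int\operatorname{sign}(t)\,D_a(F(t))\,\lambda(dt).
$$

For $a<N$, let $k_a=D_{a+1}(F(0))/D_a(F(0))>0$. By Lemma A.1, and by continuity at $u=0$ and $u=1$,

$$
\operatorname{sign}(t)\big[D_{a+1}(F(t))-k_aD_a(F(t))\big]\ge0\quad\text{for all }t.
$$

Thus $\Delta_{a+1}\ge k_a\Delta_a$. Once an increment is nonnegative, all later ones are, and the claim follows.

Conversely, take $y=(t,\dots,t)$ and let $t\to\pm\infty$. By Fatou's lemma, the supremum is at least $R(n)$ and at least $R(0)$. ∎

### A.3 Proof of Proposition 2.2

If $\kappa>m$, then $R_n=R_n^+=\infty$. Let $\kappa\le m$ and $d=m+1-\kappa$.

Under $H^+$ we have $P(\mathrm{Med}_n>t)\ge P(K=\kappa)\bar F(t)^d$. Under $H^-$ we have $P(\mathrm{Med}_n\le-t)\ge P(K=\kappa)F(-t)^d$. So $R_n<\infty$ forces $d\ge d_F$.

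Conversely, under any $H$ the event $|\mathrm{Med}_n|>t$ requires at least $d$ ideal observations outside $[-t,t]$. Its probability is at most $\binom nd[F(-t)+\bar F(t)]^d$, which proves sufficiency.

If $d_F<\infty$, monotonicity of the tails shows that $t^2[F(-t)+\bar F(t)]^{d_F}$ is bounded. Hence all absolute moments of order below $2/d_F$ are finite. The reverse implication is Markov's inequality. ∎

### A.4 Auxiliary results

**Lemma A.2.** *Let $d=d_F<\infty$. There are $C$ and $n_0$, depending only on $F$, such that for $n\ge n_0$, all admissible $(s,\kappa)$ and all $x\ge0$,*

$$
P(|K/n-\sigma|\ge x)\le4e^{-2nx^2},\tag{A.4}
$$

$$
P(|W-w_\sigma|>x)\le6e^{-nx^2/8},\tag{A.5}
$$

$$
\mathrm E\big[q_\pm(W-\tfrac12)\,\mathbf 1\{|W-w_\sigma|>x\}\big]\le Cn^{2d}e^{-nx^2/8}.\tag{A.6}
$$

*Proof.* For $\kappa=0$, (A.4) is trivial. If $s\le\kappa/n$, then $P_0(K\le\kappa)\ge1/2$ by (F3), and (F1) gives (A.4). If $s>\kappa/n>0$, only deviations below $\sigma$ are possible. The conditional law of $K$ has an increasing likelihood ratio with respect to the one for radius $\kappa/n$, so the previous case applies.

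Given $K=k$, $W$ is distributed as the $(m+1)$-th of $n-k\ge n/2$ uniform order statistics. Also $w_{k/n}=(m+\frac12)/(n-k)$. By (F1),

$$
P(|W-w_{k/n}|>x/2\mid K=k)\le2e^{-nx^2/4}.
$$

Together with $|w_{k/n}-w_\sigma|\le2|k/n-\sigma|$ and (A.4), this gives (A.5).

For (A.6), put $m'=m-d+1$ and $N'=2m'-k$. Admissibility gives $N'\ge m'\ge n/4$ for large $n$, and $m'/N'=w_{k/n}+O(1/n)$ uniformly in $k\le\kappa$. By (F1), the conditional density of $W$ satisfies

$$
\begin{aligned}
(n-k)\binom{2m-k}mv^m(1-v)^{m-k}
&\le n^{2d-1}[v(1-v)]^{d-1}\Pr(\mathrm{Bin}(N',v)=m')\\
&\le Cn^{2d-1}[v(1-v)]^{d-1}e^{-n(v-w_{k/n})^2/4}.
\end{aligned}
$$

By (A.4), $P(K=k)\le4e^{-n(w_{k/n}-w_\sigma)^2/2}$. Summing over $k$, the density of $W$ is at most

$$
Cn^{2d}[v(1-v)]^{d-1}e^{-n(v-w_\sigma)^2/8}.
$$

Now (A.6) follows, because Fubini's theorem gives

$$
\int_0^1Q(v)^2[v(1-v)]^{d-1}dv\le\frac2d\int_0^\infty t\,[F(-t)^d+\bar F(t)^d]\,dt<\infty.\qquad∎
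$$

**Lemma A.3.** *Fix $r,L>0$. Consider independent Bernoulli variables whose success probabilities $p_i$ take at most two values, differ by at most $r/\sqrt n$, and satisfy $|p_i-\frac12|\le L\sqrt{\log(n)/n}$. Let $S$ be a sum of $2m$ such variables and $S'$ a sum of $2m-1$. Uniformly for large $n$,*

$$
\Pr(S=m)\asymp n^{-1/2}\exp\Big(-2\sum_i(p_i-\tfrac12)^2\Big),\tag{A.7}
$$

$$
\Pr(S'=m)-\Pr(S'=m-1)=\frac4n\,z\varphi(z)+O(n^{-3/2}),\qquad z=\frac{2(\mathbb ES'-m+\frac12)}{\sqrt n}.\tag{A.8}
$$

*Proof.* Let $\xi$ be uniform on the vectors in $\{-1,1\}^{2m}$ with sum zero, and let $\lambda_i=\frac12\log(p_i/(1-p_i))$. Then

$$
\Pr(S=m)=4^{-m}\binom{2m}m\cdot\prod_i\big(1-4(p_i-\tfrac12)^2\big)^{1/2}\cdot\mathbb E\,e^{\sum\lambda_i\xi_i}.
$$

The first factor is of order $n^{-1/2}$. The second is $\exp(-2\sum(p_i-\frac12)^2+o(1))$. Since $\sum\xi_i=0$, we have $\sum\lambda_i\xi_i=\delta\sum_{i\in J}\xi_i$ for some index set $J$ and some $\delta=O(n^{-1/2})$. By Jensen's inequality and (F2), the third factor lies between $1$ and $(\cosh\delta)^n=O(1)$. This proves (A.7).

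Let $\chi$ be the characteristic function of $S'$. The left side of (A.8) equals

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\tau)\,e^{-\mathrm i(m-1/2)\tau}\,\big(-2\mathrm i\sin(\tau/2)\big)\,d\tau.
$$

On this interval $|\chi(\tau)|\le e^{-n\tau^2/C}$, so the range $|\tau|>n^{-2/5}$ is negligible. Since $\operatorname{Var}S'=n/4+O(\log n)$, on the remaining range

$$
\chi(\tau)=e^{\mathrm i\tau\mathbb ES'-n\tau^2/8}\big(1+O(\tau^2\log n+n|\tau|^3)\big),\qquad2\sin(\tau/2)=\tau+O(|\tau|^3).
$$

The error terms integrate to $O(n^{-3/2})$. The main term, extended to $\mathbb R$, integrates to $4z\varphi(z)/n$. ∎

### A.5 Proof of Theorem 3.1(a)–(c)

**(a)** Theorem 2.1 gives $R_n=\max(R_n^+,R_n^-)$. Given $K=k$, the median under $H^+$ is the $(m+1)$-th smallest of $n-k$ ideal observations. Under $H^-$ it is the $(m+1)$-th largest. These have the laws of $Q(W)$ and $Q(1-W)$.

**(b)** We have $\mathrm E[W^i\mid K=k]=(m+1)_i/(n-k+1)_i$ and

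$$
\binom nk\frac{s^k(1-s)^{n-k}}{(n-k+1)_i}=\frac{\Pr(\mathrm{Bin}(n+i,s)=k)}{(n+1)_i(1-s)^i}.
$$

Summing over $k\le\kappa$ shows that $M_j=\mathrm E(W-w_\sigma)^j$. By (A.5), $\mathrm E|W-w_\sigma|^j=O(n^{-j/2})$.

Fix $\eta>0$. By uniform continuity of $q_\pm^{(p)}$ near $[0,x_\varepsilon]$, there is $\delta>0$, independent of $\sigma\le\varepsilon$, with the following property. On $\{|W-w_\sigma|\le\delta\}$, the remainder of the order $p$ Taylor expansion of $q_\pm(W-\frac12)$ about $x_\sigma$ is at most $\eta|W-w_\sigma|^p$ in absolute value.

Elsewhere the remainder is at most $q_\pm(W-\frac12)+C$ in absolute value. By (A.5) and (A.6), this part is exponentially small in expectation. Since $\eta$ is arbitrary, (3.1) follows.

For (3.2), take i.i.d. uniform variables $V_1,\dots,V_n$ with median $B$, and realize $U_i=\mathbf 1\{V_i>1-s\}$. Given $U$, the variables $V_i/(1-s)$ with $U_i=0$ are i.i.d. uniform. So on $\{K\le\kappa\}$ we may take

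$$
W=B/(1-s).\tag{A.9}
$$

Under $P_0$, $B\sim\mathrm{Beta}(m+1,m+1)$. Thus $2B-1$ is symmetric, its square is $\mathrm{Beta}(\frac12,m+1)$, and

$$
\mathrm E_0(2B-1)^{2j}=\prod_{i=1}^j\frac{2i-1}{n+2i}.\tag{A.10}
$$

In the range of (3.2) we have $\sigma=s$, and $P_0(K>\kappa)\le n^{-2p}$ by (F1). Hence

$$
M_j=\mathrm E_0\Big(\frac{2B-1}{2(1-s)}\Big)^j+O(n^{-2p}).
$$

Inserting this and (A.10) in (3.1) gives (3.2).

**(c)** Eventually $\sigma=s$, and $P_0(K>\kappa)\le e^{-n^{1/3}}$ by (F1). Since $x_s=O(n^{-1/2})$, we have $\mathrm E|W-\frac12|^p=O(n^{-p/2})$. The remainder argument of (b), applied to the assumed expansion about $0$, gives

$$
R_n^\pm=\sum_{k=2}^p(\pm1)^k\gamma_k\,\mathrm E(W-\tfrac12)^k+o(n^{-p/2}).
$$

By (A.9),

$$
W-\frac12=\frac{r+\sqrt n\,(2B-1)}{2(\sqrt n-r)}.
$$

The right side is bounded, so replacing $\mathrm E$ by $\mathrm E_0$ costs $O(e^{-n^{1/3}})$. By (A.10), $\mathrm E_0(r+\sqrt n(2B-1))^k=h_{k,n}(r)$. This proves (3.3). ∎

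### A.6 Proof of Theorem 3.1(d)

By linearity in $H$, it suffices to prove (3.4) uniformly for deterministic $y$. Let $a=\#\{i:y_i>0\}$. Define $R(a)$ as in A.2, for the median and quadratic loss. Then

$$
R_n-\mathrm{MSE}(y)=\frac{\Gamma_n\alpha(y)}n+\Big[\frac anR(n)+\frac{n-a}nR(0)-R(a)\Big]+\big[R(a)-\mathrm{MSE}(y)\big].\tag{A.11}
$$

**Step 1: clipping the loss and removing the thinning.** Put $t_n=L\sqrt{\log(n)/n}$. For $y\in[-\infty,\infty]^n$, let $\tilde R(y)=\mathrm E_0\min(\mathrm{Med}_n^2,t_n^2)$, and define $\tilde R(a)$ accordingly.

The median under $y$ lies between the medians under $H^-$ and $H^+$. For large $n$, the inequality $q_\pm(W-\frac12)>t_n^2$ implies $|W-w_s|>f_0t_n/4$. So by (A.6), clipping changes the risk by at most $Cn^{2d_F-f_0^2L^2/128}$. Removing the thinning then changes it by $O(e^{-n^{1/3}})$.

Fix $L$ so large that $2f_0^2L^2\ge A+1$ and that, eventually and for all $y$,

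$$
|\mathrm{MSE}(y)-\tilde R(y)|\le n^{-A-2}.\tag{A.12}
$$

Under $P_0$, the indicators $\mathbf 1\{X_i\le t\}$ are independent, with success probabilities

$$
p_i=(1-s)F(t)+s\,\mathbf 1\{y_i\le t\}.
$$

We have $|p_i-F(t)|\le s$, and $F(t)-\frac12=f_0t(1+o(1))$ uniformly for $|t|\le t_n$. So Lemma A.3 applies on this range, with a suitable constant.

**Step 2: moving the coordinates to infinity.** Move the coordinates one at a time, as in A.2. Moving $y_i>0$ to $+\infty$ increases $\tilde R$ by

$$
\int_{\min(y_i,t_n)}^{t_n}2t\,s\,P_0(S_i(t)=m)\,dt,
$$

where $S_i(t)$ counts the other observations that are at most $t$. For $y_i\le0$, the increase is the same integral with $|t|$ in place of $t$, taken over $(-t_n,\max(y_i,-t_n))$.

Whatever the other coordinates are, $ns^2=r^2$ gives, for large $n$,

$$
(2-\eta)f_0^2nt^2-C\le2\sum_{j\ne i}(p_j-\tfrac12)^2\le(2+\eta)f_0^2nt^2+C.
$$

Apply (A.7), integrate, and sum over $i$. The result is

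$$
\frac1{Cn}\sum_ie^{-(2+\eta)f_0^2ny_i^2}-Cn^{-A-1}\ \le\ n[\tilde R(a)-\tilde R(y)]\ \le\ \frac Cn\sum_ie^{-(2-\eta)f_0^2ny_i^2}.\tag{A.13}
$$

**Step 3: splitting between the sides.** Moving one coordinate from $-\infty$ to $+\infty$ changes $\tilde R$ by $\int_{-t_n}^{t_n}2t\,s\,P_0(S_i(t)=m)\,dt$. Taking one more difference gives, for $0\le j\le n-2$,

$$
\tilde R(j+2)-2\tilde R(j+1)+\tilde R(j)=s^2\int_{-t_n}^{t_n}2t\,\big[P_0(S'=m)-P_0(S'=m-1)\big]\,dt.
$$

Here $S'$ counts the observations at most $t$ among $n-2$ coordinates, of which $j$ have contaminating value $+\infty$ and the rest $-\infty$.

Substitute $v=2f_0\sqrt n\,t$. The variable in (A.8) is then

$$
z=v(1+o(1))+\zeta,\qquad\zeta=r(n-2-2j)/n\in[-r,r],
$$

with $o(1)$ uniform in $j$ and $t$. By (A.8), the second difference equals

$$
\frac{2r^2}{f_0^2n^3}\Big[\int_{|v|\le2f_0\sqrt n\,t_n}v\,z\varphi(z)\,dv+O(n^{-1/2}\log n)\Big]=\frac{2r^2}{f_0^2n^3}\,(1+o(1)).
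$$

The last step uses dominated convergence and $\int v(v+\zeta)\varphi(v+\zeta)\,dv=1$. It is uniform in $j$ because $\zeta$ stays in a compact set.

If the second differences of a sequence on $\{0,\dots,n\}$ lie in $[c_1,c_2]$, then at $a$ its chord exceeds it by an amount in $\frac12a(n-a)[c_1,c_2]$. Therefore, uniformly in $a$,

$$
n\Big[\frac an\tilde R(n)+\frac{n-a}n\tilde R(0)-\tilde R(a)\Big]=\Big(\frac{r^2}{f_0^2}+o(1)\Big)\,\alpha(y)(1-\alpha(y)).\tag{A.14}
$$

Inserting (A.12)–(A.14) in (A.11) gives (3.4). ∎

### A.7 Proof of Proposition 3.3

Part (a) follows from (3.2).

For (b), note that $x_\sigma-x_\varepsilon=O(n^{-1/2})$. So (3.1) with $p=1$ gives

$$
R_n^\pm=q_\pm(x_\varepsilon)+q_\pm'(x_\varepsilon)(\mathrm EW-w_\varepsilon)+o(n^{-1/2}).
$$

Since $\mathrm E[W\mid K]=w_{K/n}+O(1/n)$, (A.4) yields

$$
\mathrm EW-w_\varepsilon=\frac{\mathrm E(K/n-\varepsilon)}{2(1-\varepsilon)^2}+O(1/n).
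$$

By the central limit theorem, $(K-n\varepsilon)/\sqrt{n\varepsilon(1-\varepsilon)}$ converges under $P$ to $\mathcal N(z,1)$ conditioned on $(-\infty,0]$. This law has mean $z-\varphi(z)/\Phi(-z)$. The means converge by (A.4), which proves (b).

For (c), we have $\sigma=\kappa/n$. Put $G=\kappa-K$ and $\varrho=\varepsilon(1-s)/((1-\varepsilon)s)<1$. For $0\le g<\kappa$,

$$
\frac{P(G=g+1)}{P(G=g)}=\frac{(\kappa-g)(1-s)}{(n-\kappa+g+1)s}\le\varrho,
$$

and the ratio tends to $\varrho$ for each fixed $g$. So $G$ converges with all moments to a geometric law of mean $\varrho/(1-\varrho)=\varepsilon(1-s)/(s-\varepsilon)$. From

$$
\mathrm E[W\mid K]-w_\sigma=-\frac{\kappa+nG}{2(n-\kappa)(n-\kappa+G+1)}
$$

we get $nM_1\to-\varepsilon/(2(1-\varepsilon)(s-\varepsilon))$ and $M_2=\mathrm E\operatorname{Var}(W\mid K)+O(n^{-2})$. The formula for the Beta variance then gives $nM_2\to(1-2\varepsilon)/(4(1-\varepsilon)^3)$. Insert both limits in (3.1) with $p=2$. ∎

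### A.8 Proofs of Corollaries 3.4 and 3.5

By (3.2) with $p=6$, uniformly in $s\le\varepsilon'$,

$$
R_n^\pm=G_0^\pm(s)+G_1^\pm(s)/n+G_2^\pm(s)/n^2+O(n^{-3}),\qquad G_j^\pm\in C^{6-2j}.
$$

Replace $G_0^\pm,G_1^\pm,G_2^\pm$ by their Taylor polynomials at $0$ of degrees $4,2,0$. The error is $O(s^5+s^3/n+s/n^2)$, and $s^3/n\le s^5+s/n^2$. For $s=r/\sqrt n$, the retained terms are exactly those of order at least $n^{-2}$. By uniqueness of asymptotic expansions, they are the terms computed in Remark 3.2(b). Maximizing over the sign proves Corollary 3.4.

For Corollary 3.5, note that $q_+(x)=x^2/f_0^2+o(x^2)$. So (3.3) with $p=2$ gives $\Gamma_n\to0$.

In (a), the expected fraction of nonpositive coordinates is $o(n^{-\beta})$. Under either hypothesis on the side, the first two terms of $\Psi_n(H_n,2-\eta)$ are therefore $o(n^{-\beta})$. The third is at most $o(n^{-\beta})+n^{-(2-\eta)c^2}$. Take $\eta$ small and $A>\beta$ in (3.4). The left side is treated in the same way.

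In (b), use the lower bound in (3.4) with $A>\beta$, together with

$$
\Psi_n(H_n,2+\eta)\ge n^{-(2+\eta)c^2}\cdot\frac1n\sum_iH_n(|y_i|\le c_n).
$$

As $\eta$ is arbitrary, the stated bound follows. Finally, let $c<c'<\sqrt{\beta/2}$ and put all coordinates at $c'\sqrt{\log(n)/n}/f_0$. This contamination meets the concentration condition in (a) for $c$, but violates the bound in (b) for $c'$. ∎
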